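# Convergence of Quasi-Newton Methods for Constrained Generalized Equations under Hölder Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani, Carvalho, Secchin and Silva proved local linear convergence of a quasi-Newton method with inexact projections for the problem $x\in C$, $0\in f(x)+F(x)$, assuming metric regularity and bounded deterioration. They asked whether these hypotheses can be weakened. We prove a convergence theorem that contains theirs and also covers Hölder regularity. Suppose that $f+F$ acts between Hilbert spaces and is strongly subregular of order $q<1$, and that $f'$ is $\nu$-Hölder at the solution, with $q(1+\nu)>1$. Let the initial point be close to the solution, and let the initial operator error be small in a Schatten class $S_p$ with $2\le p\le 2\nu q/(1-q)$. Then every Broyden sequence whose subproblem solutions are taken in a fixed small ball around the solution converges, and its errors belong to $\ell^{p(1-q)/q}$. The subproblems are solvable under additional selection and compactness hypotheses, which hold when $f+F$ is maximal monotone on $\mathbb R^n$. For $\nu\le1$, examples show that the threshold on $q$, the upper bound on $p$ and the summability exponent are all sharp.

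## 1 Introduction

We study the local behavior of quasi-Newton methods for the *constrained generalized equation*

$$x\in C,\qquad 0\in f(x)+F(x). \tag{1}$$

Here $\mathbb X$ is a real Hilbert space, $\mathbb Y$ is a real Banach space, $\Omega\subset\mathbb X$ is open, $f:\Omega\to\mathbb Y$ is continuously differentiable, $F:\Omega\rightrightarrows\mathbb Y$ has closed graph, and $C\subset\Omega$ is closed and convex. Without the constraint, this is Robinson's model [17] for variational inequalities and optimality systems.

Aragón Artacho et al. [2] analyzed Broyden's method for the unconstrained problem under metric regularity. De Oliveira et al. [7] treated (1) by Newton's method with feasible inexact projections, and Andreani et al. [1] combined the two approaches. Their main result [1, Theorem 3.2] yields a linearly convergent sequence when $f+F$ is metrically regular at a solution $x_*$, $B_0$ is close to $f'(x_*)$, and the operators $B_k$ have the bounded deterioration property

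$$\|B_{k+1}-f'(x_*)\|\le\|B_k-f'(x_*)\|+c'(\|x_k-x_*\|+\|y_k-x_*\|), \tag{2}$$

where $y_k$ solves the $k$-th subproblem. A later extension to mixed equations [6] also assumes metric regularity. Two questions are left open in [1, Section 8]: whether (2) can be relaxed, and whether convergence holds under Hölder-type regularity.

The closest work on the second question is that of Ouyang and Li [16]. For strong subregularity of order $q$ and a $\nu$-Hölder derivative, they obtain convergence of order $q(1+\nu)$ for inexact Newton-type iterations that stay near $x_*$. Proposition 5.4 below shows that no conclusion of this kind holds in general for Broyden's update when $q<1$. The Dennis–Moré theorems of [5, 15] concern orders $q\ge1$. The analyses of Broyden's method at singular roots [8, 13] concern smooth equations with a special structure and restricted starting regions.

For $q<1$, the usual argument fails for two reasons. An arbitrarily small linear perturbation can destroy Hölder regularity, so keeping $\|B_k-f'(x_*)\|$ small is not enough. Also, the errors need not be summable, so (2) does not even keep this norm small. We therefore estimate the whole error sequence at once. This gives three results.

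- Theorem 3.3 replaces (2) by a weaker cumulative condition, and metric regularity by a Hölder estimate on the steps. Its case $q=1$ contains [1, Theorem 3.2].
- Theorem 4.2 shows that the unmodified Broyden update is locally convergent under strong subregularity of order $q<1$ in the Newton range $q(1+\nu)>1$. The initial operator error must be small in a suitable Schatten norm, and the subproblem solutions must be taken near $x_*$. We also give conditions under which such solutions exist.
- Section 5 shows, for $\nu\le1$, that the thresholds and the summability exponent in Theorem 4.2 cannot be improved. In particular, Broyden's method can converge only polynomially on a problem in five variables.

Some of our tools are classical. The separation of an error bound from solvability of the subproblems follows Bonnans [3]. The Hilbert–Schmidt identity in Section 4 goes back to Broyden, Dennis and Moré [4], and the Bessel inequality used there is known from Kaczmarz's algorithm [12]. The role of compactness and of singular values for regular equations was studied in [10, 11]. We combine the estimates by a small-gain argument, as in control theory [19].

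Section 2 collects definitions. Section 3 contains the general theorem, and Section 4 applies it to Broyden's update. The sharpness examples are in Section 5, and final comments are in Section 6.

## 2 Preliminaries

Throughout, $x_*$ solves (1), $G:=f+F$ and $A:=f'(x_*)$. We write $\mathbb B_r[x]$ for a closed ball and $d(x,D)$ for the distance from $x$ to a set $D$. We fix $a_0>0$ with $\mathbb B_{a_0}[x_*]\subset\Omega$. Given $q\in(0,1]$, we put

$$\kappa:=\frac{1-q}{q}.$$

For a real sequence $u$, let $\|u\|_{s,N}:=(\sum_{k=0}^N|u_k|^s)^{1/s}$, with the maximum when $s=\infty$, and let $\|u\|_s:=\sup_N\|u\|_{s,N}$. These quantities are nonincreasing in $s\in(0,\infty]$.

When stated, we assume that, for some $L\ge0$ and $\nu>0$,

$$\|f'(x)-A\|\le L\|x-x_*\|^\nu\quad\text{for all }x\in\mathbb B_{a_0}[x_*]. \tag{3}$$

**Definition 2.1.** Let $q\in(0,1]$ and $\lambda>0$. At $x_*$ for $0$, and with constant $\lambda$, the multifunction $G$

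- is *metrically $q$-regular* if there is $b>0$ such that $d(x,G^{-1}(v))\le(\lambda\, d(v,G(x)))^q$ for all $x\in\mathbb B_{a_0}[x_*]$ and $v\in\mathbb B_b[0]$;
- is *strongly $q$-subregular* if $\|x-x_*\|\le(\lambda\, d(0,G(x)))^q$ for all $x\in\mathbb B_{a_0}[x_*]$;
- has a *$q$-calm inverse branch* if there are $b>0$ and an upper semicontinuous $\Gamma:\mathbb B_b[0]\rightrightarrows\mathbb X$, with nonempty compact convex values, such that $\Gamma(v)\subset G^{-1}(v)\cap\mathbb B_{(\lambda\|v\|)^q}[x_*]$.

Metric $1$-regularity is the usual metric regularity.

**Remark 2.2.** A $q$-calm inverse branch exists in each of the following cases.

1. $G$ is strongly $q$-subregular and $G^{-1}$ has a continuous local selection $g$ with $g(0)=x_*$. Take $\Gamma=g$.
2. $G$ is strongly $q$-subregular and maximal monotone on $\mathbb R^n$. The convex set $G^{-1}(0)$ then equals $\{x_*\}$. A maximal monotone map with a nonempty bounded value at a point is nonempty-valued and locally bounded near that point [18, Chapter 12]. As $G^{-1}$ has closed graph and convex values, we can take $\Gamma=G^{-1}$ near $0$.
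3. $\dim\mathbb X<\infty$, $G$ is metrically $q$-regular and $G^{-1}$ has convex values. Take $\Gamma(v)=G^{-1}(v)\cap\mathbb B_{(\lambda\|v\|)^q}[x_*]$. Here $x_*$ need not be an isolated solution.

We will use the set-valued contraction principle [9, Theorem 5E.2].

**Theorem 2.3.** *Let $U=\mathbb B_r[x_*]$, $\mu\in(0,1)$ and $\Phi:U\rightrightarrows\mathbb X$, with $\operatorname{gph}\Phi\cap(U\times U)$ closed. Suppose that $d(x_*,\Phi(x_*))<r(1-\mu)$, and that $d(x,\Phi(y'))\le\mu\|y-y'\|$ for all $y,y'\in U$ and $x\in\Phi(y)\cap U$. Then $\Phi$ has a fixed point in $U$.*

As in [7, 1], the *feasible inexact projections* of $y$ relative to $x\in C$, with tolerance $\theta\geq 0$, form the set

$$P_C(y,x,\theta):=\{z\in C\mid\langle y-z,u-z\rangle\le\theta\|y-x\|^2\ \text{ for all }u\in C\}.$$

This set contains the exact projection of $y$. Taking $u=x_*$ shows that each of its elements $z$ satisfies

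$$\|z-x_*\|^2\le\|y-x_*\|\,\|z-x_*\|+\theta\|y-x\|^2. \tag{4}$$

## 3 The quasi-Newton method and its local convergence

With $\eta_k=0$, the following method is Algorithm 1 of [1]. With $\eta_k>0$, it is an instance of Algorithm 2 of [1].

---

**Algorithm 1.**

**Step 0.** Choose $x_0\in C$, a bounded linear operator $B_0:\mathbb X\to\mathbb Y$, and nonnegative sequences $\{\theta_k\}$ and $\{\eta_k\}$. Set $k=0$.

**Step 1.** If $0\in G(x_k)$, stop. Otherwise, find $y_k$ and $w_k$ with
$$w_k\in f(x_k)+B_k(y_k-x_k)+F(y_k),\qquad\|w_k\|\le\eta_k\|y_k-x_k\|.$$

**Step 2.** If $y_k\in C$, set $x_{k+1}=y_k$. Otherwise, choose $x_{k+1}\in P_C(y_k,x_k,\theta_k)$.

**Step 3.** Compute $B_{k+1}$, increase $k$ by one and return to Step 1.

---

A *run* is a finite or infinite sequence produced in this way. Put $s_k:=y_k-x_k$ and $z_k:=f(y_k)-f(x_k)$. The stopping test ensures that $s_k\ne0$. We also write

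$$r_k:=\|x_k-x_*\|,\quad d_k:=\|y_k-x_*\|,\quad m_k:=\max\{r_k,d_k\},\quad\epsilon_k:=\frac{\|z_k-B_ks_k\|}{\|s_k\|}.$$

Step 1 gives

$$v_k:=w_k+z_k-B_ks_k\in G(y_k),\qquad\|v_k\|\le(\epsilon_k+\eta_k)(r_k+d_k). \tag{5}$$

We assume from now on that $\theta_k\le\hat\theta<1$, and we fix $t\in(0,1)$ such that

$$t+\hat\theta(1+t)^2<1. \tag{6}$$

The positive root $\gamma$ of $\gamma^2=t\gamma+\hat\theta(1+t)^2$ is then less than $1$.

**Definition 3.1.** Fix $q$, $\lambda$ and $a\in(0,a_0]$. Step $k$ is *contracting* if $d_k\le tr_k$. It is *admissible* if

$$d_k\le a\qquad\text{and}\qquad d_k\le\max\{(\lambda\|v_k\|)^q,\ tr_k\}.$$

A run is admissible if all its steps are.

By (5), **if $G$ is strongly $q$-subregular with constant $\lambda$, then every step with $y_k\in\mathbb B_a[x_*]$ is admissible.** The second entry in the maximum lets us cover metric regularity as well.

The next condition replaces bounded deterioration.

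**Definition 3.2.** Let $p\in[1,\infty]$, $\sigma,\nu>0$ and $c,\delta\ge0$. The update has *cumulative deterioration* with these parameters if $\|B_0-A\|\le\delta$ and

$$\max\{\|\epsilon\|_{p,N},\ \|B_{N+1}-A\|\}\le\delta+c\|m\|_{\sigma,N}^{\nu} \tag{7}$$

whenever $m_0,\dots,m_N\le a_0$.

Let $\omega:=\sup\{\|f'(x)-A\| : x\in\mathbb B_{a_0}[x_*]\}$, which tends to $0$ with $a_0$. Since $\epsilon_k\le\|B_k-A\|+\omega$, condition (2) implies (7) with

$$p=\infty,\qquad\sigma=\nu=1,\qquad c=2c',\qquad\delta=\|B_0-A\|+\omega. \tag{8}$$

We can now state the main result.

**Theorem 3.3.** *Let $q\in(0,1]$ and $\lambda>0$, and let the update have cumulative deterioration. If $q=1$, let $p=\infty$. If $q<1$, assume that*

$$\kappa<\nu\qquad\text{and}\qquad p\kappa\le\sigma.$$

*Then there are positive constants $a\le a_0$, $\rho$, $\delta_0$ and $K$, depending only on $q,\lambda,t,\hat\theta,p,\sigma,\nu,c$ and $a_0$, such that the following statements hold whenever $r_0\le\rho$ and $\Delta:=\delta+\|\eta\|_p\le\delta_0$.*

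*(a) If $q<1$, every admissible run satisfies*
$$\Big(\sum_km_k^{p\kappa}\Big)^{1/p}\le K(r_0^\kappa+\Delta). \tag{9}$$
*In particular, every infinite admissible run converges to $x_*$.*

*(b) If $q=1$, every admissible run satisfies $r_{k+1}\le\gamma r_k$. In this case $\delta_0$ may be prescribed as any number smaller than $t/(\lambda(1+t))$, with $a$ and $\rho$ depending on it.*

*(c) Suppose in addition that one of the following holds:*

- *$q=1$ and $G$ is metrically regular with constant $\lambda$;*
- *$q<1$, (3) holds, $G$ has a $q$-calm inverse branch with constant $\lambda$, and each $f-B_k$ maps $\mathbb B_{a_0}[x_*]$ into a compact set (which is automatic if $\dim\mathbb X<\infty$).*

*Then $\rho$, and also $\delta_0$ if $q<1$, can be reduced so that admissible runs can always be continued. More precisely, if the steps before $N$ are admissible and $0\notin G(x_N)$, then $r_N\le a/3$ and there is an admissible step with $w_N=0$ and $d_N\le a/3$.*

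*Proof.* By (4), we have $r_{k+1}^2\le d_kr_{k+1}+\hat\theta(r_k+d_k)^2$. Hence

$$r_{k+1}\le3m_k\ \text{ at every step},\qquad m_k=r_k\ \text{ and }\ r_{k+1}\le\gamma r_k\ \text{ at contracting steps}. \tag{10}$$

(a) At an admissible step that is not contracting, (5) gives

$$tm_k\le d_k\le\big(2\lambda(\epsilon_k+\eta_k)m_k\big)^q.$$

Therefore

$$m_k^\kappa\le2\lambda t^{-1/q}(\epsilon_k+\eta_k). \tag{11}$$

Let $\Sigma_N$ be the sum of $m_k^{p\kappa}$ over the noncontracting steps $k\le N$, and let $M_N:=(\sum_{k\le N}m_k^{p\kappa})^{1/p}$. From (10),

$$\sum_{k\le N}r_k^{p\kappa}\le r_0^{p\kappa}+\gamma^{p\kappa}\sum_{k\le N}r_k^{p\kappa}+3^{p\kappa}\Sigma_N,\qquad M_N^p\le\sum_{k\le N}r_k^{p\kappa}+\Sigma_N.$$

Since $\gamma<1$, these inequalities and (11) yield

$$M_N\le K_0\big(r_0^\kappa+\|\epsilon\|_{p,N}+\|\eta\|_p\big), \tag{12}$$

where $K_0\ge1$ depends only on $q,\lambda,t,\hat\theta$ and $p$. As $p\kappa\le\sigma$, we have $\|m\|_{\sigma,N}\le M_N^{1/\kappa}$. So, if $m_0,\dots,m_N\le a_0$, then (7) and (12) give

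$$M_N\le K_0(r_0^\kappa+\Delta)+K_0c\,M_N^{\nu/\kappa}. \tag{13}$$

Because $\nu/\kappa>1$, we can choose $a\le a_0$ with $K_0c(2a^\kappa)^{\nu/\kappa-1}\le1/2$. Put $K:=2K_0$, and choose $\rho$ and $\delta_0$ with $K(\rho^\kappa+\delta_0)\le(a/3)^\kappa$.

We prove by induction that $M_N\le K(r_0^\kappa+\Delta)$, starting from $M_{-1}:=0$. Suppose the bound holds for $N-1$. If $N=0$, then $r_N\le\rho\le a$. If $N\ge1$, then $m_{N-1}\le a/3$, so $r_N\le a$ by (10). Admissibility now gives $m_N\le a$, and thus

$$M_N\le M_{N-1}+m_N^\kappa\le2a^\kappa.$$

By the choice of $a$, the last term in (13) is at most $M_N/2$. This completes the induction and proves (9).

(b) Given $\delta_0<t/(\lambda(1+t))$, choose $a=\rho\le a_0$ so small that

$$\zeta:=\delta_0+ca^\nu\Big(1+\frac1{1-\gamma^\sigma}\Big)^{\nu/\sigma}<\frac{t}{\lambda(1+t)}.$$

Suppose that the steps before $N$ are contracting. Then $m_k\le\gamma^ka$ for $k<N$, and $m_N\le a$. By (7), we get $\epsilon_N+\eta_N\le\zeta$ and $\|B_{N+1}-A\|\le\zeta$. If step $N$ were not contracting, admissibility and (5) would give

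$$d_N\le\lambda\zeta(r_N+d_N)\le\frac t{1+t}(r_N+d_N).$$

This means $d_N\le tr_N$, a contradiction. So all steps are contracting, and (10) applies.

(c) Define $h(y):=f(y)-f(x_N)-B_N(y-x_N)$. A point $y$ solves the subproblem with $w_N=0$ exactly when $y\in G^{-1}(h(y))$, and then $v_N=h(y)$. Note that $h(x_N)=0$.

First let $q=1$. By the proof of (b), $0<r_N\le\rho$ and $\|B_N-A\|\le\zeta$. Fix $\zeta'$ with $\zeta<\zeta'<t/(\lambda(1+t))$. Reduce $\rho$ so that $\rho\le a/3$, $2\zeta'\rho\le b$ and $\|f'-A\|\le\zeta'-\zeta$ on $\mathbb B_\rho[x_*]$. On this ball, $h$ is $\zeta'$-Lipschitz and takes values in $\mathbb B_b[0]$.

Let $\Phi:=G^{-1}\circ h$ and $U:=\mathbb B_{tr_N}[x_*]$. Metric regularity gives

$$d(x_*,\Phi(x_*))\le\lambda\|h(x_*)\|\le\lambda\zeta'r_N<tr_N(1-\lambda\zeta').$$

For $y,y'\in U$ and $x\in\Phi(y)\cap U$, it also gives

$$d(x,\Phi(y'))\le\lambda\|h(y)-h(y')\|\le\lambda\zeta'\|y-y'\|.$$

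By Theorem 2.3, $\Phi$ has a fixed point $y_N\in U$. This is the required step.

Now let $q<1$. Choose $a'\le a/3$ with $4\lambda L(a')^\nu\le(a')^\kappa$ and $(a')^{1/q}\le\lambda b$. By (9), (10) and (7), we can reduce $\rho$ and $\delta_0$, independently of $N$, so that $r_N\le a'$ and $4\lambda\|B_N-A\|\le(a')^\kappa$. For $y\in\mathbb B_{a'}[x_*]$ we then have

$$\lambda\|h(y)\|\le\lambda\big(\|B_N-A\|+L(a')^\nu\big)\,2a'\le(a')^{1/q}.$$

Thus $\Gamma\circ h$ is defined on $\mathbb B_{a'}[x_*]$ and maps this ball into itself. It is upper semicontinuous, has nonempty compact convex values, and has relatively compact range. The Kakutani–Fan–Glicksberg theorem, applied on the closed convex hull of the range, gives $y_N\in\Gamma(h(y_N))$. This point solves the subproblem and satisfies $d_N\le(\lambda\|v_N\|)^q\le a'$. ∎

**Corollary 3.4.** *Let $G$ be metrically regular with constant $\lambda$, let (2) hold, and let $\eta_k=0$. Suppose that*

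$$\beta:=\lambda\|B_0-A\|<\tfrac12\qquad\text{and}\qquad\hat\theta<(1-\beta)(1-2\beta).$$

*For $x_0\in C$ close to $x_*$, the points $y_k$ can be chosen so that, for any choice of the inexact projections, the run stops at a solution or converges Q-linearly to $x_*$.*

*Proof.* The bound on $\hat\theta$ is (6) with $t=\beta/(1-\beta)$. For a slightly larger $t$, (6) still holds and $\beta<t/(1+t)$. Shrink $a_0$ until the number $\delta$ in (8) satisfies $\lambda\delta<t/(1+t)$. Then apply parts (b) and (c) of Theorem 3.3. ∎

**Remark 3.5.** Exact projections are always allowed in Step 2, so Corollary 3.4 with $\hat\theta=0$ gives the conclusion of [1, Theorem 3.2]. For arbitrary inexact projections, the proof in [1] uses its inequality (15). That inequality requires $\hat\theta<(1-2\beta)^2/2$, which is more restrictive than our condition.

**Remark 3.6.** For $q<1$, bounded deterioration does not suffice. Take $C=\mathbb R$, $f=0$, $F(x)=\operatorname{sgn}(x)|x|^{1/q}$ and $B_k\equiv-\delta$. Then (2) holds, but $x_k=(-1)^k(2\delta)^{1/\kappa}$ is a run for every $\delta>0$.

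## 4 Convergence of the Broyden-type method

From now on, $\mathbb Y$ is also a Hilbert space, and Step 3 uses Broyden's update

$$B_{k+1}=B_k+\frac{(z_k-B_ks_k)\langle s_k,\cdot\rangle}{\|s_k\|^2}. \tag{14}$$

For a compact operator $E$, the Schatten norm $\|E\|_{S_p}$ is the $\ell^p$ norm of its singular values. The case $p=2$ is the Hilbert–Schmidt norm. We first show that (14) satisfies (7) with a finite $p$.

**Proposition 4.1.** *Assume (3), and let $B_0-A\in S_p$ with $2\le p<\infty$. Then (14) has cumulative deterioration with $\delta=\|B_0-A\|_{S_p}$, $c=2L$ and $\sigma=2\nu$.*

*Proof.* Suppose that $m_0,\dots,m_N\le a_0$. Set

$$E_k:=B_k-A,\qquad u_k:=\frac{s_k}{\|s_k\|},\qquad Q_k:=I-u_k\langle u_k,\cdot\rangle,\qquad\psi_k:=\frac{z_k-As_k}{\|s_k\|}.$$

Then $\|\psi_k\|\le Lm_k^\nu$, $\epsilon_k=\|\psi_k-E_ku_k\|$ and $E_{k+1}=E_kQ_k+\psi_k\langle u_k,\cdot\rangle$. Hence

$$E_k=E_0Q_0\cdots Q_{k-1}+D_k,\qquad\text{where}\quad D_0=0,\quad D_{k+1}=D_kQ_k+\psi_k\langle u_k,\cdot\rangle.$$

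The two terms of $D_{k+1}$ are orthogonal in $S_2$, so $\|D_{k+1}\|_{S_2}^2=\|D_k\|_{S_2}^2-\|D_ku_k\|^2+\|\psi_k\|^2$. Summing over $k$ gives

$$\|D_{N+1}\|_{S_2}^2+\sum_{k\le N}\|D_ku_k\|^2=\sum_{k\le N}\|\psi_k\|^2\le L^2\|m\|_{2\nu,N}^{2\nu}. \tag{15}$$

In particular, $\|E_{N+1}\|\le\|E_0\|+L\|m\|_{2\nu,N}^\nu$.

Next, let $h_k:=Q_0\cdots Q_{k-1}u_k$, so that $\|h_k\|\le1$. For every $x\in\mathbb X$,

$$\langle x,h_k\rangle^2=\|Q_{k-1}\cdots Q_0x\|^2-\|Q_k\cdots Q_0x\|^2,$$

and therefore $\sum_k\langle x,h_k\rangle^2\le\|x\|^2$. Let $\tau_i$ be the singular values of $E_0$, with orthonormal right singular vectors $\phi_i$. Since $p\ge2$ and $\sum_i\langle\phi_i,h_k\rangle^2\le1$, Jensen's inequality gives

$$\sum_k\|E_0h_k\|^p=\sum_k\Big(\sum_i\tau_i^2\langle\phi_i,h_k\rangle^2\Big)^{p/2}\le\sum_i\tau_i^p\sum_k\langle\phi_i,h_k\rangle^2\le\|E_0\|_{S_p}^p.$$

Finally, $\epsilon_k\le\|E_0h_k\|+\|D_ku_k\|+\|\psi_k\|$. Take $\ell^p$ norms, bound the last two terms by their $\ell^2$ norms, and use (15). ∎

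**Theorem 4.2.** *Let $0<q<1$ and $\lambda>0$. Assume (3), $\hat\theta<1$ and*

$$q(1+\nu)>1,\qquad2\le p\le\frac{2\nu q}{1-q}. \tag{16}$$

*Then there are $a,\rho,\delta_0,K>0$, depending only on $q,\lambda,t,\hat\theta,p,\nu,L$ and $a_0$, with the following property. If $\|x_0-x_*\|\le\rho$ and $\Delta:=\|B_0-A\|_{S_p}+\|\eta\|_p\le\delta_0$, then every admissible run of Algorithm 1 with update (14) satisfies*

$$\sum_k\|x_k-x_*\|^{p(1-q)/q}\le K^p\big(\|x_0-x_*\|^{\kappa}+\Delta\big)^p. \tag{17}$$

*If the run is infinite, then $x_k\to x_*$ and $\min_{j\le k}\|x_j-x_*\|=o(k^{-1/(p\kappa)})$. Moreover:*

*(i) if $G$ is strongly $q$-subregular with constant $\lambda$, these conclusions hold for every run with all $y_k\in\mathbb B_a[x_*]$;*

*(ii) if $G$ has a $q$-calm inverse branch with constant $\lambda$ and $f-A$ maps $\mathbb B_{a_0}[x_*]$ into a compact set, then, after $\rho$ and $\delta_0$ are reduced, an admissible step is available at every iteration.*

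*Proof.* Conditions (16) give $\kappa<\nu$ and $p\kappa\le2\nu$. Apply Proposition 4.1 and Theorem 3.3(a). The bound on the minimum follows from summability, and (i) follows from (5). For (ii), each $B_k-A$ is compact, so Theorem 3.3(c) applies. ∎

In finite dimensions we obtain a rule for choosing $y_k$ that does not refer to $x_*$.

**Corollary 4.3.** *Let $\mathbb X=\mathbb Y=\mathbb R^n$, let $f'$ be Lipschitz near $x_*$, and let $G$ be strongly $q$-subregular with $1/2<q<1$. Suppose that $G$ is maximal monotone, or that $G^{-1}$ has a continuous local selection through $(0,x_*)$. Run Algorithm 1 with (14), $\eta_k=0$ and $\hat\theta<1$, and take for $y_k$ a solution of the subproblem nearest to $x_k$. If $(x_0,B_0)$ is close enough to $(x_*,A)$, the method is well defined and*

$$\sum_k\|x_k-x_*\|^{2(1-q)/q}<\infty.$$

*It either stops at $x_*$ or converges to $x_*$.*

*Proof.* Take $p=2$ and $\nu=1$, and use Remark 2.2. If the previous steps are admissible, Theorem 3.3(c) places both $x_k$ and some solution of the subproblem in $\mathbb B_{a/3}[x_*]$. A nearest solution therefore exists and lies in $\mathbb B_a[x_*]$, so it is admissible. The result follows by induction from Theorem 4.2. ∎

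For example, let $0\in C$, let $f$ be monotone with $f(0)=0$ and $f'$ Lipschitz, and let $F$ be the gradient of $\sum_i|x_i|^s$ with $2<s<3$. Since $\langle G(x),x\rangle\ge s\sum_i|x_i|^s$, the corollary applies with $q=1/(s-1)$. If $f'(0)$ is singular, $G$ is not metrically regular at $0$.

**Remark 4.4.** For $p=2$, smallness of $\Delta$ serves only to keep the iterates near $x_*$. If an admissible run has $m_k\le a$ for all $k$ and $\nu\ge\kappa$, then $\|m\|_{2\nu,N}^\nu\le a^{\nu-\kappa}M_N$. So (12) and Proposition 4.1 give (17) for any finite $\Delta$, provided that $4K_0La^{\nu-\kappa}\le1$. This includes the limiting case $q(1+\nu)=1$ when $4K_0L\le1$.

## 5 Sharpness of the results

In this section $0<q<1$, $C=\mathbb X$, $x_*=0$ and $\eta_k=0$, so that $x_{k+1}=y_k$. We call a problem *$q$-invertible* if $f+F=g^{-1}$ for a single-valued, globally $q$-Hölder map $g:\mathbb Y\to\mathbb X$ with $g(0)=0$. Such a problem has all three properties in Definition 2.1.

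Given $f$, $B_0$ and nonzero points $x_k$ with $x_{k+1}\ne x_k$, formula (14) determines the operators $B_k$ and the vectors

$$\omega_{k+1}:=f(x_{k+1})-f(x_k)-B_k(x_{k+1}-x_k).$$

The sequence is a run for $F:=g^{-1}-f$ exactly when $g(\omega_k)=x_k$ for all $k\ge1$.

A $q$-Hölder map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [14]. So a suitable $g$ exists whenever, for some $c>0$, any two distinct pairs $(\omega,x)$ and $(\omega',x')$ among $(0,0)$ and the pairs $(\omega_k,x_k)$ satisfy

$$\|\omega-\omega'\|\ge c\max\{\|x\|,\|x'\|\}^{1/q}. \tag{18}$$

### 5.1 The order of regularity

**Proposition 5.1.** *Let $0<\nu\le1$ and $q(1+\nu)\le1$. There is a $q$-invertible problem on $\mathbb R$, with $f'$ $\nu$-Hölder, that has runs of period three in every neighborhood of $0$, with $B_0$ arbitrarily close to $f'(0)$.*

*Proof.* Let $f(x)=|x|^{1+\nu}$ and $\rho_j=4^{-j/(1+\nu)}$ for $j\ge0$. Let $x_k$ cycle through $\rho_j,2\rho_j,4\rho_j$, and let $B_0$ be the divided difference $f[4\rho_j,\rho_j]$. Note that $B_0\to0$ as $j\to\infty$. In one dimension $B_k=f[x_{k-1},x_k]$, so

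$$\omega_{k+1}=f[x_{k-1},x_k,x_{k+1}]\,(x_{k+1}-x_k)(x_{k+1}-x_{k-1}).$$

Let $D:=f[1,2,4]>0$. The values of $\omega$ paired with $\rho_j$, $2\rho_j$ and $4\rho_j$ are $3D4^{-j}$, $-2D4^{-j}$ and $6D4^{-j}$. Over all $j$, any two of these numbers differ by at least half the larger modulus. Since $1/q\ge1+\nu$ and the points are bounded, (18) holds for all these cycles together. ∎

### 5.2 The Schatten exponent

**Proposition 5.2.** *Let $0<\nu\le1$, $2\le p<\infty$ and $p>2\nu q/(1-q)$. There is a $q$-invertible problem in separable Hilbert spaces, with $f'$ $\nu$-Hölder, such that for every $\varepsilon>0$ some run with $\sup_k\|x_k\|\le\varepsilon$ and $\|B_0-f'(0)\|_{S_p}\le\varepsilon$ fails to converge.*

*Proof.* The idea is to let many small secant errors accumulate in one row of $B_k$, and then to take a long step along that row.

*Construction.* Fix $R\in(0,1)$ and a large integer $J$. For $j\ge J$, let $\rho_j=4^{-j}$. Split the nonnegative integers into consecutive sets $I_J,\{n_J\},I_{J+1},\{n_{J+1}\},\dots$, with $|I_j|=\lceil\rho_j^{-2\nu}\rceil$. Call the indices in the sets $I_j$ *ordinary*.

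Let $\mathbb X=\ell^2$, with basis $\{e_k\}$, and $\mathbb Y=\ell^2\times\ell^2$. Let $P_j$ be the orthogonal projection onto the span of the basis vectors indexed by the second, fourth, sixth, … elements of $I_j$. Define

$$f(x):=\big(0,(f_j(x))_{j\ge J}\big),\qquad f_j(x):=\|P_jx\|^{1+\nu}.$$

The gradient of $\|\cdot\|^{1+\nu}$ is $\nu$-Hölder and the $P_j$ have orthogonal ranges. Hence $f'$ is $\nu$-Hölder, with a constant depending only on $\nu$, and $f'(0)=0$.

Put $B_0e_k:=(\rho_j^\kappa e_k,0)$ for $k\in I_j$, and $B_0e_{n_j}:=0$. Since $p\kappa>2\nu$, for large $J$ we have

$$\|B_0\|_{S_p}^p\le2\sum_{j\ge J}\rho_j^{p\kappa-2\nu}\le R^p.$$

The update (14) acts on each row separately, by adding a multiple of $s_k$. Let $b_j$ be row $j$ of the second block of $B_{n_j-1}$. Define recursively

$$x_k:=\rho_je_k\quad(k\in I_j),\qquad x_{n_j}:=-R\,b_j/\|b_j\|.$$

Inductively, $x_k\in\operatorname{span}\{e_0,\dots,e_k\}$.

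*The size of $b_j$.* Row $j$ of the second block is zero until the steps inside $I_j$ begin. Each such step adds a vector $\beta_k(e_{k+1}-e_k)$ to it. When $k-1,k,k+1\in I_j$, the secant equation reads $2\beta_k-\beta_{k-1}=\pm\rho_j^\nu$, with alternating signs, and coordinate $k$ of $b_j$ is $c_k=\beta_{k-1}-\beta_k$.

Subtracting consecutive equations gives $|c_k-2c_{k+1}|=2\rho_j^\nu$. Hence $c_k^2+c_{k+1}^2\ge\frac45\rho_j^{2\nu}$ for $|I_j|-3$ values of $k$. It follows that $\|b_j\|\ge1/2$ for large $J$. In particular, $x_{n_j}$ is well defined.

Each step increases the squared norm of this row by at most $|f_j(x_{k+1})-f_j(x_k)|^2/\|s_k\|^2$. The steps inside $I_j$ contribute at most $1/2$ in total. The steps into and out of $x_{n_j}$ contribute at most $4$ each, because $f_j$ is $2$-Lipschitz on the unit ball. No other step contributes. So the norm of the row never exceeds $3$.

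*Verification of (18).* For an ordinary index $k\ge1$, let $k^-$ be the preceding ordinary index. Then

$$\omega_k=f(x_k)-f(x_{k^-})-B_{k-1}(x_k-x_{k^-}). \tag{19}$$

This is the definition of $\omega_k$ if $k^-=k-1$, and it follows from the secant equation if $k^-=k-2$. So every second-block coordinate of $\omega_k$ has modulus at most $10\rho_J$.

In contrast, second-block coordinate $j$ of $\omega_{n_j}$ is at least $R/2-4\rho_J$, and the same coordinate of $\omega_{n_i}$ vanishes for $i<j$. If $\rho_J\le R/56$, each $\omega_{n_j}$ is therefore at distance at least $R/4$ from $0$ and from every other $\omega_k$. Since all iterates have norm at most $R<1$, (18) holds for these pairs with $c=1/4$.

Now let $k\in I_j$ with $k\geq1$. Row $k$ of the first block of $B_0,\dots,B_{k-1}$ equals $\rho_j^\kappa e_k$. So first-block coordinate $k$ equals $-\rho_j^{1/q}$ in $\omega_k$ and vanishes in $\omega_l$ for $l<k$. This settles the comparison with $(0,0)$. Let $l\in I_i$ with $1\le l<k$.

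- If $j\le i+1$, the same coordinate gives $\|\omega_k-\omega_l\|\ge4^{-1/q}\rho_i^{1/q}$.
- If $j\ge i+2$, we use first-block coordinate $l$. The rows of the first block never grow in norm. By (19), this coordinate of $\omega_k$ has modulus at most $\rho_i^\kappa(\rho_j+\rho_{j-1})\le\frac12\rho_i^{1/q}$, while in $\omega_l$ it equals $-\rho_i^{1/q}$.

Thus (18) holds with $c=4^{-1/q}$. The sequence does not converge, since the ordinary iterates tend to $0$ and $\|x_{n_j}\|=R$.

Finally, take the orthogonal sum of these constructions for $R=1/2,1/3,\dots$. The resulting $f$ has the same form. For vectors in different summands, $\|\omega-\omega'\|\ge\max\{\|\omega\|,\|\omega'\|\}$, so (18) persists. A single $g$ therefore serves for all these runs. ∎

**Remark 5.3.** In this construction, take $f=0$, omit the indices $n_j$, and let $|I_j|=\lceil j^{-2}\rho_j^{-p\kappa}\rceil$. The verification of (18) for ordinary indices is unchanged, and $\|B_0\|_{S_p}\to0$ as $J\to\infty$. Now $\sum_k\|x_k\|^s=\infty$ for every $s<p\kappa$. So the exponent in (17) is optimal for each $p$.

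### 5.3 The rate in finite dimensions

For $p=2$, the exponent in (17) is optimal even in a fixed finite dimension, and even for the best choice of subproblem solutions.

**Proposition 5.4.** *For each $q\in(0,1)$ and $\varepsilon>0$, there is a $q$-invertible problem with $\mathbb X=\mathbb R^5$, $\mathbb Y=\mathbb R^4$ and $f=0$, whose Hölder constant depends only on $q$, with the following property. For some initial data with $\|x_0\|,\|B_0\|\le\varepsilon$, every subproblem has exactly one solution, and*

$$\|x_k\|\asymp(\sqrt k\,\log k)^{-q/(1-q)}\qquad\text{as }k\to\infty.$$

*Proof.* Write $\xi^{[s]}:=\operatorname{sgn}(\xi)|\xi|^s$. The basis vectors $e_k$ of $\mathbb R^4$, the coordinates $\zeta^k$ of $\zeta\in\mathbb R^4$, and the numbers $(\alpha_0,\alpha_1,\alpha_2,\alpha_3):=(2,1,-2,-1)$ are indexed modulo $4$. Let $\bar\ell_k:\mathbb R\to\mathbb R^4$ be the affine map with $\bar\ell_k(\alpha_{k-1})=e_{k-1}$ and $\bar\ell_k(\alpha_k)=e_k$. Put

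$$\bar\zeta_{k+1}:=\bar\ell_k(\alpha_{k+1}),\qquad\bar\omega_{k+1}:=e_{k+1}-\bar\zeta_{k+1}.$$

*Step 1: a model map.* The support of $\bar\zeta_k$ is exactly $\{k-2,k-1\}$. So the four triangles $\{\rho(\bar\zeta_k-se_k):\rho,s\in[0,1]\}$ generate closed cones that meet pairwise only at $0$. The vector field $\rho(\bar\zeta_k-se_k)\mapsto\rho e_k$ is linear on each triangle, and hence Lipschitz on their union.

Extend it to a compactly supported Lipschitz field on $\mathbb R^4$, with time-one flow $\Psi$. Then $Z(v):=\Psi(-v)$ is a bi-Lipschitz bijection of $\mathbb R^4$. It equals $-v$ for large $\|v\|$, and $Z(\rho\bar\omega_k)=\rho\bar\zeta_k$ for $\rho\in[0,1]$. Define

$$\phi(\zeta):=\sum_{j=0}^3\alpha_{j+1}^{[1/q]}\min\{|\zeta^{j-1}+\zeta^j|,\,6|\zeta^{j-1}|,\,6|\zeta^j|\},\qquad g_0(v):=\big(\phi(Z(v))^{[q]},\ v+Z(v)\big).$$

The function $\phi$ is Lipschitz and positively homogeneous, and $v+Z(v)$ is bounded and Lipschitz. So $g_0$ is globally $q$-Hölder.

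At $\zeta=\bar\ell_k(\tau)$, only the term $j=k$ of $\phi$ can be nonzero. Thus $\phi(\bar\ell_k(\tau))=\alpha_{k+1}^{[1/q]}\chi_k(\tau)$ with $0\le\chi_k\le1$. If $\tau$ lies between $0$ and $\alpha_{k+1}$, it is at distance at least $1$ from $\alpha_{k-1}$ and $\alpha_k$. As $|\alpha_k-\alpha_{k-1}|\le3$, this gives $\chi_k(\tau)=1$. Consequently,

$$\tau^{[1/q]}=\phi(\bar\ell_k(\tau))\iff\tau=\alpha_{k+1}, \tag{20}$$

and $g_0(\rho\bar\omega_k)=(\alpha_k\rho^q,\rho e_k)$ for $\rho\in[0,1]$.

*Step 2: the run.* We number the iterates from a large index $N$. Below, $o(1)$ denotes a quantity that tends to $0$ as $N\to\infty$, uniformly in $k\ge N$. Let

$$\rho_k:=(\sqrt k\log k)^{-1/(1-q)},\qquad\xi_k:=\alpha_k\rho_k^q,\qquad x_k:=(\xi_k,\rho_ke_k).$$

Let $\ell_k:\mathbb R\to\mathbb R^4$ be the affine map whose graph contains $x_{k-1}$ and $x_k$. Its slope $\mu_k$ satisfies $\|\mu_k\|^2=O(1/(k\log^2k))$.

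Start from $B_N(\xi,u):=-(u-\xi\mu_N)$. Since $f=0$ and $s_k$ is parallel to $(1,\mu_{k+1})$, formula (14) gives $B_k(\xi,u)=-H_k(u-\xi\mu_k)$, where

$$H_N=I,\qquad H_{k+1}=H_k\Big(I-\frac{(\mu_{k+1}-\mu_k)\mu_{k+1}^T}{1+\|\mu_{k+1}\|^2}\Big).$$

Because $\sum1/(k\log^2k)$ converges, we have $H_k=I+o(1)$ and $\|H_{k+1}-H_k\|=o(1)/k$. Moreover,

$$\omega_{k+1}=H_k\big(\rho_{k+1}e_{k+1}-\ell_k(\xi_{k+1})\big).$$

For each residue of $k$, the vector $\ell_k(\xi_{k+1})/\rho_{k+1}$ is a smooth function of the ratios $\rho_{k-1}/\rho_k$ and $\rho_k/\rho_{k+1}$, and it equals $\bar\zeta_{k+1}$ when both are $1$. These ratios are $1+O(1/k)$, and their increments are $O(1/k^2)$. Hence, for $k>N$,

$$\omega_k=\rho_k(\bar\omega_k+\pi_k),\qquad\pi_k=o(1),\qquad\|\pi_{k+4}-\pi_k\|=o(1)/k.$$

As $\rho_k-\rho_{k+4}\asymp\rho_k/k$, it follows that $\|\rho_k\pi_k-\rho_{k+4}\pi_{k+4}\|=o(1)(\rho_k-\rho_{k+4})$.

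The map given by $0\mapsto0$ and $\rho_k\bar\omega_k\mapsto\rho_k\pi_k$ therefore has Lipschitz constant $o(1)$. For two points on the same ray, this follows by telescoping. For other pairs, it follows because the four rays are distinct. Extend this map to $S:\mathbb R^4\to\mathbb R^4$ by Kirszbraun's theorem, and set

$$T:=(I+S)^{-1},\qquad g:=g_0\circ T.$$

Then $T-I$ has Lipschitz constant $o(1)$, $g$ is $q$-Hölder, $g(0)=0$, and $g(\omega_k)=x_k$ for $k>N$. So $\{x_k\}_{k\ge N}$ is a run, and $\|x_k\|\asymp\rho_k^q$.

*Step 3: uniqueness.* A point $y=(\xi,u)$ solves subproblem $k$ exactly when $y=g(v)$ with $v=H_k(u-\ell_k(\xi))$. In terms of $\zeta:=Z(T(v))$, this gives

$$\zeta+(T-H_k^{-1})\big((Z\circ T)^{-1}(\zeta)\big)=\ell_k(\xi),\qquad\xi^{[1/q]}=\phi(\zeta).$$

The second term on the left of the first equation vanishes at $\zeta=0$ and has Lipschitz constant $o(1)$. So $\xi$ determines $\zeta$, and hence $v$ and $y$. Writing $\xi=\rho_k^q\tau$, we obtain $\zeta/\rho_k=\bar\ell_k(\tau)+\psi(\tau)$, where $\psi(0)$ and the Lipschitz constant of $\psi$ are $o(1)$. The second equation becomes

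$$\tau^{[1/q]}-\phi\big(\bar\ell_k(\tau)+\psi(\tau)\big)=0. \tag{21}$$

Its left side differs from $\tau^{[1/q]}-\phi(\bar\ell_k(\tau))$ by at most $o(1)(1+|\tau|)$. The latter function is continuous, grows superlinearly in modulus, and vanishes only at $\alpha_{k+1}$ by (20). For large $N$, all solutions of (21) therefore satisfy $|\tau-\alpha_{k+1}|\le1/4$.

On this interval, coordinates $k-1$ and $k$ of $\bar\ell_k(\tau)$ have sum $1$ and modulus at least $1/4$, and the other two coordinates vanish. So the minima in $\phi$ for $j=k$, $k+1$ and $k-1$ equal $|1+\psi^{k-1}+\psi^k|$, $6|\psi^{k+1}|$ and $6|\psi^{k-2}|$, respectively. The minimum for $j=k+2$ also involves only $\psi$. Thus the $\phi$-term in (21) has Lipschitz constant $o(1)$ on the interval, while $\tau^{[1/q]}$ has derivative at least $(3/4)^\kappa$ there. The left side of (21) is strictly increasing there, and the solution is unique.

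*Step 4: scaling.* Fix such an $N$ and renumber the iterates from $0$. For $s>0$, replace $g(v)$, $x_k$ and $B_k$ by $s^qg(v/s)$, $s^qx_k$ and $s^{1-q}B_k$. This preserves the Hölder constant, the iteration and uniqueness. Taking $s$ small completes the proof. ∎

## 6 Conclusions

The quasi-Newton method of [1] converges locally under hypotheses weaker than metric regularity and bounded deterioration. Consider Broyden's update under strong subregularity of order $q<1$, with a $\nu$-Hölder derivative ($\nu\le1$) and a small initial error in $S_p$ ($2\le p<\infty$). All runs that start near $x_*$ and take their subproblem solutions near $x_*$ converge, on every such problem, exactly when (16) holds. The threshold on $q$ is the one at which Newton's method becomes superlinear, but the worst-case rate of Broyden's method is only polynomial.

Two points remain open. For $q<1$, our proof that the subproblems are solvable uses an inverse branch and compactness, and we have not proved solvability from metric $q$-regularity alone. Also, the examples of Section 5 were not designed to be monotone or semialgebraic, so faster rates may hold for these classes.
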